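# SEQUENTIAL ESTIMATION WITH TWO PRIORS: MINIMUM RISK AND TERMINATION OF OPTIMAL PROCEDURES

Claude

*Autonomous unpublished manuscript*

The parameter of a discrete-time stochastic process is estimated sequentially. The loss is averaged over a prior $\pi_1$ with a density, and the sample size over an arbitrary, possibly singular, measure $\pi_2$. We find the minimum risk up to constants independent of $\pi_2$. Its exponent is determined by the $L^q$-spectrum of $\pi_2$. We also locate the sample size of the exactly optimal procedures, which may be infinite. For a $d$-dimensional parameter and quadratic loss, these procedures terminate almost surely for all small observation costs if and only if $\int|\theta-t|^{-d-4}d\pi_2(t)=\infty$ for almost every $\theta$.

*Keywords:* sequential estimation, dependent observations, Bayes decision, average sample number, termination, singular prior, $L^q$-spectrum, Marcinkiewicz integral

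## 1. INTRODUCTION

Suppose that we observe $X_1,X_2,\dots$, where $(X_1,\dots,X_n)$ has a jointly measurable density $f_\theta^n$ and $\theta\in\Theta=[0,1)^d$ is unknown. Let $\mathscr F_n$ be generated by $X_1,\dots,X_n$ and an independent uniform variable used for randomization. A *procedure* $(\tau,\delta)$ consists of a stopping time $\tau\in\{1,2,\dots,\infty\}$ and an $\mathscr F_\tau$-measurable estimate $\delta\in\mathbb R^d$.

Let $\pi_1$ be a probability measure on $\Theta$ whose Lebesgue density lies between two positive constants. Let $\pi_2$ be *any* probability measure on $\Theta$. We write $P$ and $E$, with no subscript, for the joint law of the parameter and the data when $\theta$ has distribution $\pi_1$. For a fixed $p>0$, put

$$
W(\tau,\delta)=E\big[|\delta-\theta|^p;\ \tau<\infty\big],\qquad N(\tau)=\int E_\theta\tau\,d\pi_2(\theta),
$$

$$
N^*(w)=\inf\{N(\tau):W(\tau,\delta)\le w\},\qquad R(c)=\inf\{cN(\tau)+W(\tau,\delta)\}.
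$$

This is the two-prior problem of Novikov [9], with an estimation loss. A procedure attaining $R(c)$ will be called *$c$-optimal*. By Corollary 1(ii) and Theorem 5 of [9], such procedures exist if Bayes decision functions exist and the fixed-sample Bayes risk tends to zero. Both conditions hold below.

The optimal rules are described in [9] by a limit of backward inductions. Finiteness of $N(\tau)$ forces them to stop under $\pi_2$, but not under $\pi_1$. We therefore ask: *how long does the optimal procedure sample, and does it stop at all under the prior by which its accuracy is judged?*

Throughout the article we assume the following.

**(A1)** There is $K>0$ such that $|P_\theta(A)-P_t(A)|\le K\sqrt n\,|\theta-t|$ for all $n$, $A\in\mathscr F_n$ and $\theta,t\in\Theta$.

**(A2)** There are estimators $T_n=T_n(X_1,\dots,X_n)$ such that $\sup_{n,\theta}E_\theta(\sqrt n\,|T_n-\theta|)^b<\infty$ for every $b>0$.

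Let $\rho_n=\min_xE[|x-\theta|^p\mid\mathscr F_n]$ be the posterior risk. Where stated, we also assume

**(A3)** $\liminf_n n^{p/2}\rho_n>0$ $P$-almost surely.

These conditions cover regular exponential families and stable Gaussian autoregression (Remark 5).

For $\pi_2=\pi_1$ the problem is classical. Bickel and Yahav [1, 2] found its first-order asymptotics, in which the sample size has order $c^{-2/(p+2)}$. In [2] they also treat variable observation costs and robustness to a change of prior. A point mass $\pi_2$ gives an estimation analogue of the modified Kiefer–Weiss problem [5, 8]. In testing, parameter-dependent costs are known to lead to open-ended Bayes rules [7]. We know of no earlier result on the order of the risk, or on termination, for estimation with a general $\pi_2$.

In Section 2 we reduce the problem, up to constants, to covering $\pi_2$ by dyadic cubes. In Section 3 we find the order of $R(c)$ for every $\pi_2$, and the exact limit of $R(c)$ at the classical rate. Section 4 contains the main results: two-sided bounds on the optimal sample size (Theorem 4) and the criterion for termination (Theorem 5).

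## 2. REDUCTION TO A COVERING PROBLEM

Put
$$\kappa=d+p+2.$$
The letter $C$ denotes constants depending only on $d$, $p$, the constants in (A1) and (A2), and the bounds on the density of $\pi_1$. They never depend on $\pi_2$ or $c$. Balls $B(x,r)$ are closed.

The letter $Q$ denotes a half-open dyadic subcube of $\Theta$, and $r_Q$ is its side. The concentric cube of side $ar_Q$ is $aQ$. A *cover* is a family $\mathscr P$ of disjoint dyadic cubes whose union has $\pi_2$-measure one. Every cover satisfies $\sum_{Q\in\mathscr P}r_Q^d\le1$. Put

$$
N(\mathscr P)=\sum_{Q\in\mathscr P}\pi_2(Q)r_Q^{-2},\qquad W(\mathscr P)=\sum_{Q\in\mathscr P}r_Q^{d+p}.
$$

The first lemma is a Calderón–Zygmund selection of cubes (cf. [10, Ch. I]).

**Lemma 1.** *For $c,\lambda>0$, let $\mathscr P(c,\lambda)$ consist of the maximal cubes with $c\pi_2(Q)\ge\lambda r_Q^\kappa$. This family is a cover. If $c\le\lambda$, its cubes satisfy $c\pi_2(Q)\le2^\kappa\lambda r_Q^\kappa$.*

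**Proof.** For every $k$, the uncovered points lie in at most $2^{dk}$ cubes of side $2^{-k}$, each of mass less than $\lambda 2^{-\kappa k}/c$. Since $\kappa>d$, they form a null set. The upper bound follows from maximality if $Q\ne\Theta$, and from $c\le\lambda$ if $Q=\Theta$. $\Box$

**Lemma 2.** *For each $b>0$ there is $C_b$ such that, for all $x\in\mathbb R^d$ and $r\ge n^{-1/2}$,*
$$
E\big[|T_n-\theta|^b;\ T_n\in B(x,r)\big]\le C_b\,n^{-b/2}r^d.
$$

**Proof.** By (A2), the parameters in $B(x,2r)$ contribute at most $C_bn^{-b/2}r^d$. For any other $\theta$, the event implies $|T_n-\theta|\ge|\theta-x|/2$. By the moment bound of order $b+d+1$, these parameters contribute at most
$$
C_bn^{-(b+d+1)/2}\int_{|u|>2r}|u|^{-d-1}du\le C_b'\,n^{-b/2}r^d.\qquad\Box
$$

Write $Z_i=T_{4^i}$. Given a cover $\mathscr P$ and integers $k,J\ge0$, put $i(Q)=J+\max\{k,\log_2(1/r_Q)\}$ and define the stopping time

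$$
\sigma=\min\{4^i:\ Z_i\in3Q\text{ and }i\ge i(Q)\text{ for some }Q\in\mathscr P\},\tag{1}
$$

with $\min\emptyset=\infty$. For any event $A$ we have

$$
E\big[|T_\sigma-\theta|^p;\ A,\ \sigma<\infty\big]\le\sum_{Q\in\mathscr P}\ \sum_{i\ge i(Q)}E\big[|Z_i-\theta|^p;\ A,\ Z_i\in3Q\big].\tag{2}
$$

**Lemma 3.** *If $t\in Q\in\mathscr P$, then $(E_t\sigma^2)^{1/2}\le C4^{i(Q)}$.*

**Proof.** For $i\ge i(Q)$, the event $\sigma>4^i$ implies $|Z_i-t|\ge r_Q\ge2^{-i(Q)}$. By (A2), its $P_t$-probability is at most $C2^{-5(i-i(Q))}$. Hence
$$
E_t\sigma^2\le16^{i(Q)}+C\sum_{i\ge i(Q)}16^{i+1}2^{-5(i-i(Q))}\le C16^{i(Q)}.\qquad\Box
$$

The next theorem shows that procedures and covers offer the same trade-off between $N$ and $W$.

**Theorem 1.**

*(i) For every cover $\mathscr P$ there is a procedure with $N(\tau)\le CN(\mathscr P)$ and $W(\tau,\delta)\le CW(\mathscr P)$.*

*(ii) For every procedure with $N(\tau)<\infty$ there is a cover with $N(\mathscr P)\le CN(\tau)$ and $W(\mathscr P)\le CW(\tau,\delta)$.*

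**Proof.** (i) Take $(\sigma,T_\sigma)$ with $k=J=0$. Lemma 3 gives the bound on $N$. By Lemma 2, the inner sum in (2) is at most $C\sum_{i\ge i(Q)}2^{-ip}r_Q^d\le Cr_Q^{d+p}$.

(ii) Put $\eta=(8K\sqrt d)^{-2}$. Call $Q$ *early* if $P_t(\tau\le\eta r_Q^{-2})\ge1/2$ for some $t\in Q$. Let $\mathscr P$ consist of the maximal early cubes. Every $t$ with $E_t\tau<\infty$ lies in an early cube, so $\mathscr P$ is a cover.

If $Q\in\mathscr P$ and $Q\ne\Theta$, the parent of $Q$ is not early. Thus $E_t\tau\ge\eta r_Q^{-2}/8$ for all $t\in Q$. If $Q=\Theta$, we use $\tau\ge1$. Integration gives $N(\mathscr P)\le CN(\tau)$.

Now fix $Q\in\mathscr P$ and write $r=r_Q$, $A=\{\tau\le\eta r^{-2}\}$. Choose $t\in Q$ with $P_t(A)\ge1/2$. For each fixed $\theta\in Q$, (A1) gives
$$
P_\theta(A,\ |\delta-\theta|>r/4)\ge P_t(A,\ |\delta-\theta|>r/4)-1/8.
$$
A ball of radius $r/4$ has volume at most $r^d/2$. By Fubini's theorem,
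$$
\int_QP_\theta(A,\ |\delta-\theta|>r/4)\,d\theta\ge r^d/4-r^d/8=r^d/8.
$$
So the parameters in $Q$ contribute at least $r^{d+p}/C$ to $W(\tau,\delta)$. It remains to sum over $Q$. $\Box$

**Remark 1.** As in [9], no loss is charged on $\{\tau=\infty\}$. This convention does not affect $R(c)$. Indeed, truncating at $n$ and using $T_n$ on $\{\tau>n\}$ does not increase $N$, and adds at most $Cn^{-p/2}$ to $W$. Thus $R(c)$ is also the infimum over bounded stopping times.

## 3. MINIMUM RISK AND MINIMUM AVERAGE SAMPLE NUMBER

In this section we solve the covering problem. Define the following sum over all dyadic subcubes of $\Theta$:
$$
S(c)=\sum_Q\min\{r_Q^{d+p},\ c\,\pi_2(Q)\,r_Q^{-2}\}.
$$

**Theorem 2.** *For every $\pi_2$ and every $0<c\le1$,*
$$
C^{-1}S(c)\le R(c)\le CS(c).
$$

**Proof.** By Theorem 1, we may replace $R(c)$ by $\inf_{\mathscr P}\{cN(\mathscr P)+W(\mathscr P)\}$.

For $\mathscr P=\mathscr P(c,1)$, the term of $S(c)$ indexed by $Q\in\mathscr P$ equals $r_Q^{d+p}$. So $W(\mathscr P)\le S(c)$. Also $cN(\mathscr P)\le2^\kappa W(\mathscr P)$, by Lemma 1. This proves the upper bound.

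Now let $\mathscr P$ be any cover. The cubes contained in members of $\mathscr P$ contribute at most $W(\mathscr P)/(1-2^{-p})$ to $S(c)$. The mass of any other cube is the total mass of the members of $\mathscr P$ strictly inside it. These other cubes therefore contribute at most
$$
c\sum_{Q\in\mathscr P}\pi_2(Q)\sum_{j\ge1}(2^jr_Q)^{-2}=cN(\mathscr P)/3.\qquad\Box
$$

The *$L^q$-spectrum* of $\pi_2$ is
$$
\beta(q)=\limsup_{k\to\infty}\frac1k\log_2\sum_{r_Q=2^{-k}}\pi_2(Q)^q,\qquad0<q<1.
$$
It is convex, and $0\le\beta(q)\le d(1-q)$. So the convex function $\beta(q)+\kappa q-d-p$ is negative near $0$ and positive near $1$. It changes sign at its only zero $q_*$:

$$
\beta(q_*)=d+p-\kappa q_*.\tag{3}
$$

**Corollary 1.** *For every $\pi_2$,*
$$
\liminf_{c\to0}\frac{\log R(c)}{\log c}=q_*,\qquad\limsup_{w\to0}\frac{\log N^*(w)}{\log(1/w)}=\frac{1-q_*}{q_*}.
$$
*Suppose further that, for some $s\in[0,d]$, $\pi_2(B(\theta,r))\asymp r^s$ uniformly over $r\le1$ and $\theta$ in the support of $\pi_2$. Then, as $w\to0$,*

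$$
N^*(w)\asymp w^{-2/(d+p-s)}.\tag{4}
$$

**Proof.** Termwise integration gives, for $0<q<1$,
$$
\int_0^\infty S(c)c^{-q-1}dc=\frac1{q(1-q)}\sum_Qr_Q^{d+p-\kappa q}\pi_2(Q)^q.
$$
This is finite for $q<q_*$ and infinite for $q>q_*$. Since $S$ is bounded and non-decreasing, $S(c)=O(c^q)$ holds for $q<q_*$ and fails for $q>q_*$. The first formula follows.

From the definitions,

$$
R(c)\le cN^*(w)+w,\qquad N^*(2R(c))\le2R(c)/c.\tag{5}
$$

Hence $R(c)=O(c^q)$ if and only if $N^*(w)=O(w^{-(1-q)/q})$. This gives the second formula.

Under the last hypothesis, $O(2^{ks})$ cubes of side $2^{-k}$ have positive mass, and each has mass $O(2^{-ks})$. Their total contribution to $S(c)$ is therefore of order $\min\{2^{-k(d+p-s)},c4^k\}$. Thus $R(c)\asymp c^q$ with $q=(d+p-s)/(\kappa-s)$. Now (4) follows from (5), on taking $c$ to be suitable constant multiples of $w^{1/q}$. $\Box$

**Remark 2.** A fixed sample needs order $w^{-2/p}$ observations. By (4), a lower-dimensional $\pi_2$ improves the exponent. This resembles superefficiency on null sets [6], with sample size saved in place of loss. Equations similar to (3) govern quantization and adaptive dyadic approximation; see Kesseböhmer, Niemann and Zhu [3, 4], from whom we take the idea of expressing such an exponent through $\beta$.

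At the classical rate the exact constant can be found. Let $g$ be the density, with respect to $\pi_1$, of the absolutely continuous part of $\pi_2$. Note that $\rho_n$ is a non-negative supermartingale, so it stays at zero once it vanishes. Thus (A3) implies

$$
Y:=\inf_{n\ge1}n^{p/2}\rho_n>0\quad P\text{-almost surely}.\tag{6}
$$

**Theorem 3.** *Suppose that $n^{p/2}\rho_n\to v(\theta)\in(0,\infty)$ $P$-almost surely. Put $q=p/(p+2)$ and $\gamma=q^{-q}(1-q)^{q-1}$. Then, for every $\pi_2$,*
$$
\lim_{c\to0}c^{-q}R(c)=\gamma I,\qquad I=\int v^{1-q}g^q\,d\pi_1.
$$
*In particular, $R(c)=o(c^q)$ if and only if $\pi_1$ and $\pi_2$ are mutually singular.*

**Proof.** We use the identity $\min_{x>0}(ax^{-p/2}+bx)=\gamma a^{1-q}b^q$. Since $\pi_2\ge g\pi_1$,
$$
R(c)\ge E\big[\inf_n\{cng(\theta)+\rho_n\};\ g(\theta)>0\big].
$$
By (6) and the hypothesis, $c^{-q}$ times the infimum has lower limit at least $\gamma v^{1-q}g^q$. Fatou's lemma gives the lower bound.

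By Fatou's lemma and (A2), $Ev(\theta)<\infty$, so $I<\infty$. Fix $I'>I$. Let $h$ be $(v/g)^{1-q}$ truncated to $[1/L,L]$. Redefine $h=1/L$ on a $\pi_1$-null set carrying the singular part of $\pi_2$. Then
$$
\int h\,d\pi_2\le I+1/L,\qquad\int vh^{-p/2}d\pi_1\le I+L^{-p/2}Ev(\theta).
$$
Choose $L$ so that both integrals are less than $I'$. By approximation in $L^1(\pi_1+\pi_2)$, this remains true for some continuous $h:\mathbb R^d\to[1/L,L]$.

For large $u$, put $n=\lfloor u/L\rfloor$ and $\tau=\lceil uh(T_n)\rceil\ge n$, and use the Bayes estimate at time $\tau$. As $u\to\infty$, bounded convergence gives $N(\tau)/u\to\int h\,d\pi_2$. Also $u^{p/2}\rho_\tau\to v(\theta)h(\theta)^{-p/2}$ in probability. These variables are bounded in $L^2$, because $\rho_\tau\le E[|T_n-\theta|^p\mid\mathscr F_\tau]$. So their expectations converge.

Thus $R(c)\le I'(cu+u^{-p/2})$ for all large $u$. Minimizing over $u$ gives $R(c)\le\gamma I'c^q$ for small $c$. $\Box$

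**Remark 3.** For $\pi_2=\pi_1$ this is the formula of Bickel and Yahav [1, 2], and the pathwise lower bound is their argument. For $p=2$ and constant $v$, the second prior multiplies their constant by the Hellinger affinity $\int\sqrt{d\pi_1d\pi_2}$.

## 4. SAMPLE SIZE AND TERMINATION OF OPTIMAL PROCEDURES

By Remark 1, bounded rules come arbitrarily close to the minimum risk, so estimates of $R(c)$ cannot decide termination. We use exact optimality instead, comparing an optimal rule with its modifications on single events.

Define
$$
r_c(\theta)=\max\{r\ge0:\ c\,\pi_2(B(\theta,r))\ge r^\kappa\},\qquad m_c(\theta)=r_c(\theta)^{-2}\in(0,\infty].
$$
The maximum exists and is measurable, since $\pi_2(B(\theta,r))$ is bounded and upper semicontinuous in $(\theta,r)$. The following theorem says that $m_c(\theta)$ is the optimal sample size, up to a constant factor in $c$.

**Theorem 4.** *For every $\varepsilon>0$ there is $L\ge1$, independent of $\pi_2$ and of $c\in(0,1]$, such that every $c$-optimal procedure satisfies*

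$$
P_\theta\big(\tau>m_{c/L}(\theta)\big)\le\varepsilon\quad\text{for all }\theta\in\Theta\tag{7}
$$

*and, if (A3) holds,*

$$
P\big(\tau<m_{Lc}(\theta)\big)\le\varepsilon.\tag{8}
$$

**Proof.** Both events shrink as $L$ grows, so we may find $L$ for each separately.

*Proof of (7).* Choose $s\ge1$ such that $P_\theta(\sqrt n|T_n-\theta|>s)\le\varepsilon/3$ for all $n$ and $\theta$. Choose $\eta\in(0,1/2]$ with $K\sqrt{2\eta}\le\varepsilon/3$, and let $L\ge\eta^{-\kappa/2}$.

Fix $\theta_0$ with $m=m_{c/L}(\theta_0)<\infty$, and put $B=B(\theta_0,m^{-1/2})$. Then $c\pi_2(B)\ge Lm^{-\kappa/2}$. In particular $\eta m\ge1$, so $n=\lfloor\eta m\rfloor$ satisfies $\eta m/2\le n\le m/2$.

Modify the procedure on
$$
A=\{\tau>n,\ |T_n-\theta_0|\le sn^{-1/2}\}\in\mathscr F_n
$$
by stopping at $n$ with the estimate $T_n$. By Lemma 2, $W$ increases by at most $Cs^dn^{-(d+p)/2}$. For $t\in B\cap\Theta$, (A1) gives
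$$
P_t(A,\ \tau>2n)\ge\Delta:=P_{\theta_0}(\tau>m)-2\varepsilon/3.
$$
We may assume $\Delta>0$. Then $cN$ decreases by at least $nLm^{-\kappa/2}\Delta$. By optimality this does not exceed the increase in $W$, so
$$
\Delta\le Cs^d(m/n)^{\kappa/2}/L\le Cs^d(2/\eta)^{\kappa/2}/L.
$$
For large $L$ this is at most $\varepsilon/3$, and (7) follows.

*Proof of (8).* Let $a>0$, $D\ge10$ and an integer $J\ge1$ be parameters, to be chosen at the end. The constants $C$ do not depend on them. Put
$$
\lambda=2^{-J(p+2)},\qquad L=(D\sqrt d)^\kappa/\lambda,\qquad\mathscr P=\mathscr P(c,\lambda).
$$
If $Q\in\mathscr P$ and $\theta\in DQ$, then $Q\subset B(\theta,r)$ with $r=D\sqrt d\,r_Q$, and $Lc\pi_2(Q)\ge r^\kappa$. Therefore

$$
m_{Lc}(\theta)\le r_Q^{-2}\quad\text{for }\theta\in DQ,\ Q\in\mathscr P.\tag{9}
$$

If $c\ge\lambda$, then $\mathscr P=\{\Theta\}$ and (8) follows from $\tau\ge1$. So assume $c<\lambda$. Lemma 1 then gives

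$$
4^Jc\,\pi_2(Q)\le C2^{-Jp}r_Q^\kappa,\qquad Q\in\mathscr P.\tag{10}
$$

For $k\ge0$, define the $\mathscr F_\tau$-measurable event
$$
A_k=\big\{4^k\le\tau<4^{k+1},\ \ \rho_\tau\ge a2^{-kp},\ \ Z_k\notin5Q\text{ for all }Q\in\mathscr P\text{ with }r_Q\ge2^{-k}\big\}.
$$

We first show that these events account for almost all early stopping. Suppose that $\tau<m_{Lc}(\theta)$, $4^k\le\tau<4^{k+1}$ and $Y\ge2^pa$, but $A_k$ fails. Then $Z_k\in5Q$ for some $Q\in\mathscr P$ with $r_Q\ge2^{-k}$. By (9), $\theta\notin DQ$, so $|Z_k-\theta|\ge Dr_Q/4$. Lemma 2 with $b=1$ gives
$$
\sum_{Q\in\mathscr P}\ \sum_{k:\,2^{-k}\le r_Q}P\big(Z_k\in5Q,\ |Z_k-\theta|\ge Dr_Q/4\big)
\le\frac CD\sum_{Q\in\mathscr P}\ \sum_{k:\,2^{-k}\le r_Q}2^{-k}r_Q^{d-1}\le\frac CD.
$$
Consequently,

$$
P\big(\tau<m_{Lc}(\theta)\big)\le P(Y<2^pa)+\frac CD+\sum_{k\ge0}P(A_k).\tag{11}
$$

Now fix $k$, and take $\sigma$ from (1) with the present $\mathscr P$, $k$ and $J$. On $A_k$ we have $\sigma\ge4^{k+1}>\tau$. So replacing $(\tau,\delta)$ by $(\sigma,T_\sigma)$ on $A_k$ gives another procedure. By optimality,

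$$
a2^{-kp}P(A_k)\le E[\rho_\tau;A_k]\le c\int E_t[\sigma;A_k]\,d\pi_2(t)+E\big[|T_\sigma-\theta|^p;\ A_k,\ \sigma<\infty\big].\tag{12}
$$

Split the integral over the cubes of $\mathscr P$, and split the last term by (2). We claim that the total contribution of $Q$ is at most

$$
C2^{-(J+k)p}\,r_Q^d\,\min\{x^p,x^{-1}\},\qquad x=2^kr_Q.\tag{13}
$$

Suppose first that $x<1$. Then $4^{i(Q)}=4^Jr_Q^{-2}$. By Lemma 3 and (10), the sampling cost is at most $C2^{-Jp}r_Q^{d+p}$. Lemma 2 gives the same bound for the inner sum in (2). This is (13).

Suppose next that $x\ge1$, so that $i(Q)=J+k$. For $t\in Q$, the event $A_k$ implies $|Z_k-t|\ge r_Q$. By (A2), $P_t(A_k)\le Cx^{-2(p+3)}$. The Cauchy–Schwarz inequality, Lemma 3 and (10) bound the sampling cost by
$$
C2^{-Jp}r_Q^\kappa\,4^kx^{-p-3}=C2^{-(J+k)p}r_Q^d\,x^{-1}.
$$
For the loss, let $i\ge J+k$ and consider $A_k\cap\{Z_i\in3Q\}$. If $\theta\notin4Q$, then $|Z_i-\theta|\ge r_Q/2$. If $\theta\in4Q$, then $|Z_k-\theta|\ge r_Q/2$. The corresponding term of (2) is thus at most
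$$
\frac2{r_Q}E\big[|Z_i-\theta|^{p+1};\,Z_i\in3Q\big]+\frac2{r_Q}E\big[|Z_i-\theta|^p|Z_k-\theta|;\,\theta\in4Q\big]\le C2^{-ip}r_Q^d\,x^{-1}.
$$
Here we used Lemma 2 for the first expectation. For the second we used the Cauchy–Schwarz inequality given $\theta$, (A2), and $\pi_1(4Q)\le Cr_Q^d$. Summing over $i\ge J+k$ proves (13).

From (12) and (13),
$$
\sum_{k\ge0}P(A_k)\le\frac{C2^{-Jp}}a\sum_{Q\in\mathscr P}r_Q^d\sum_{k\ge0}\min\{(2^kr_Q)^p,(2^kr_Q)^{-1}\}\le\frac{C2^{-Jp}}a.
$$
By (6), we can choose $a$, then $D$ and $J$, so that each term on the right of (11) is at most $\varepsilon/3$. None of these choices involves $\pi_2$ or $c$. $\Box$

Whether $m_c(\theta)$ is finite depends on the first of the two functions
$$
M(\theta)=\sup_{r>0}\frac{\pi_2(B(\theta,r))}{r^\kappa},\qquad H(\theta)=\int\frac{d\pi_2(t)}{|\theta-t|^{d+p+2}}.
$$
The next lemma is a form of Marcinkiewicz's classical theorem on distance integrals [10, Ch. I]. We include the short proof.

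**Lemma 4.** *The sets $\{M=\infty\}$ and $\{H=\infty\}$ differ by a Lebesgue null set.*

**Proof.** Clearly $M\le H$. Fix $j\ge1$, and put $\Theta_j=\{\theta\in\Theta:M(\theta)\le j\}$ and $\lambda=1+j(3\sqrt d)^\kappa$. If $Q\in\mathscr P(1,\lambda)$, then $M>j$ on $3Q$. So $Q$ is at distance at least $r_Q$ from $\Theta_j$. By Lemma 1,
$$
\int_{\Theta_j}H\,d\theta\le\sum_{Q\in\mathscr P(1,\lambda)}\pi_2(Q)\int_{|u|\ge r_Q}|u|^{-\kappa}du\le C\lambda\sum_{Q\in\mathscr P(1,\lambda)}r_Q^d<\infty.
$$
Hence $H<\infty$ almost everywhere on each $\Theta_j$. $\Box$

**Theorem 5.** *Assume (A3). For each $c\in(0,1]$, let $\tau_c$ be the stopping time of any $c$-optimal procedure.*

*(i) If $M(\theta)=\infty$, then $P_\theta(\tau_c<\infty)=1$ for all $c\in(0,1]$. This part does not need (A3).*

*(ii) $\displaystyle\lim_{c\to0}P(\tau_c<\infty)=\pi_1\{\theta:H(\theta)=\infty\}$.*

*Thus, if $H=\infty$ almost everywhere, every $c$-optimal procedure with $c\le1$ terminates $P$-almost surely. Otherwise, for all sufficiently small $c$, no $c$-optimal procedure does.*

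**Proof.** If $M(\theta)=\infty$, then $m_{c/L}(\theta)<\infty$ for every $L$. So (7) gives $P_\theta(\tau_c=\infty)\le\varepsilon$ for every $\varepsilon$, which is (i).

If $LcM(\theta)<1$, then $m_{Lc}(\theta)=\infty$. Hence (i) and (8) give
$$
\pi_1\{M=\infty\}\le P(\tau_c<\infty)\le\varepsilon+\pi_1\{M\ge1/(Lc)\}.
$$
These bounds do not depend on the choice of $\tau_c$. Let $c\to0$, then $\varepsilon\to0$, and apply Lemma 4. $\Box$

**Remark 4.** The criterion involves only $\pi_2$, $d$ and $p$, and is the same for all processes satisfying (A1)–(A3). When it fails and $c$ is small, Remark 1 shows that the terminating procedures have infimum risk $R(c)$, but none attains it.

Theorem 5 also applies to any solution of the constrained problem with small $w$. Indeed, $N^*$ is convex, by randomization. By Theorem 1(ii), $N^*(w)\ge w^{-2/(d+p)}/C$. So, for small $w$, it has a supporting line at $w$ with slope $-1/c(w)$, where $c(w)\to0$ as $w\to0$. A procedure attaining $N^*(w)$ is then $c(w)$-optimal.

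**Remark 5.** Let us check the assumptions in two models. The first is i.i.d. sampling from a minimal exponential family, with $\overline\Theta$ interior to the natural parameter space. The second is the Gaussian autoregression $X_n=\alpha\theta X_{n-1}+\xi_n$, with $X_0=0$, standard normal $\xi_n$ and a known $\alpha\in(0,1)$.

In both, the Kullback–Leibler divergence for $n$ observations is $O(n|\theta-t|^2)$, so Pinsker's inequality gives (A1). The usual moment estimators, truncated so as to be Lipschitz functions of the sample moments, give (A2).

For (A3), note that in both models $\log f_t^n+\Lambda n|t|^2$ is convex in $t$ for all $n$, with a finite random $\Lambda$. Put $r=n^{-1/2}$ and fix $h$ with $|h|=3r$. Whenever $t\pm h\in\Theta$,
$$
f_{t+h}^n+f_{t-h}^n\ge2e^{-9\Lambda}f_t^n.
$$
Integrating over $B(x,r)$ shows that the posterior mass of this ball is bounded away from $1$, uniformly in $n$ and in those $x$ with $B(x,4r)\subset\Theta$. By (A2) and martingale convergence, the posterior concentrates almost surely at $\theta$, which is almost surely interior. So the same bound holds for the remaining $x$ when $n$ is large. This gives (A3).

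**Remark 6.** The following cases show that termination is decided neither by the support of $\pi_2$ nor by its absolute continuity. We assume (A3).

(a) Let $\pi_2$ be a point mass. Then $N^*(w)\asymp w^{-2/(d+p)}$ and $P(\tau_c<\infty)\to0$. For a normal mean and quadratic loss, the optimal average sample number has order $w^{-2/3}$, against $w^{-1}$ for a fixed sample.

(b) Let $\pi_2$ spread mass $2^{-k}$ evenly over the centres of the cubes of side $2^{-k}$, for $k\ge1$. Then $\pi_2(Q)\ge r_Q^{d+1}$, so $M\equiv\infty$. The optimal procedures terminate under every $\theta$, although $\pi_2$ is purely atomic.

(c) Let $F\subset\Theta$ be compact, nowhere dense and of positive measure. Let $\pi_2$ have density proportional to $\operatorname{dist}(\theta,F)^{p+2}$. Then $M<\infty$ exactly on $F$, so $P(\tau_c=\infty)\to\pi_1(F)>0$. Here $\pi_2$ is absolutely continuous and has full support.

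(d) Let $d=1$ and $p=2$. Under $\pi_2$, let the binary digits of $\theta$ be independent and equal to $1$ with probability $b\in(0,1)$. Equation (3) becomes
$$b^{q_*}+(1-b)^{q_*}=2^{3-5q_*}.$$
The optimal procedures terminate almost surely if $b(1-b)\ge2^{-10}$, and otherwise $P(\tau_c<\infty)\to0$.

To see this, let $Q_k(\theta)$ be the dyadic interval of length $2^{-k}$ containing $\theta$. Under Lebesgue measure, $\log_2(2^{5k}\pi_2(Q_k(\theta)))$ is a random walk with bounded steps of mean $5+\frac12\log_2(b(1-b))$. If the mean is non-negative, the walk is unbounded above, so $M=\infty$ almost everywhere. If it is negative, Chernoff's bound shows that the intervals with $\pi_2(Q)\ge r_Q^5$ have finite total length. Almost every $\theta$ then lies in only finitely many of the corresponding $3Q$, and so $M(\theta)<\infty$.
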